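# The Largest Dimension for Clustering Time Series Based on Parallelism

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many time series of length $n$ can be clustered without error according to trend parallelism. The trends have second derivatives bounded by a known constant, and nonparallel trends are at least $\delta$ apart. The errors have $r>2$ moments, and the tail sums of their functional dependence measure are $O(s^{-\alpha})$ for a given $\alpha\ge0$. For $\delta$ between a large multiple of $n^{-2/5}$ and a small constant, the minimax probability of misclustering $p\ge2$ series is of exact order $\min(1,p/p^*)$, where
$$p^*=\delta^{\,r+2(1+\alpha r)/5}\,(n^{1+2\alpha}\log n)^{r/2}.$$
An information criterion attains this order for any number and sizes of groups and any cross-sectional dependence. For $\alpha=0$, the minimax separation rate follows. Under the conditions of Zhang (2013), the new criterion raises the admissible dimension from below $n^{1/4}$ to $o\{(n\log n)^2\}$, and no method is uniformly consistent beyond that range.

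KEY WORDS: Functional dependence measure; Information criterion; Locally stationary processes; Minimax lower bound; Robust estimation.

## 1. INTRODUCTION

Series recorded on regions or firms of different sizes often share a pattern over time while differing in level. It is then natural to group those whose trends agree up to vertical shifts. Degras et al. (2012) did so by repeated testing, and Chen and Wu (2019) studied tests of parallelism in high dimensions. Zhang (2013, Theorem 2.2) proved that an extended Bayesian information criterion (EBIC) recovers the groups and their number. That theorem requires $p=O(n^\iota)$ with $\iota<1/4$, a fixed separation between groups, and independent series with a common error law whose fourth-order functional dependence measure is summable.

Later work on clustering curves has mainly used pairwise distances. Vogt and Linton (2017) threshold distances between kernel estimates. Vogt and Linton (2020) use multiscale distances and allow the number of series to diverge, with errors that are independent across series apart from additive fixed effects. Khismatullina and Vogt (2022) cluster trends under functional dependence, with more than four moments and a fixed number of series. These articles give sufficient conditions for consistency. To my knowledge, the dimension at which serial dependence makes clustering impossible has not been identified.

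Let the data be
$$y_{k,i}=\mu_k(i/n)+e_{k,i},\qquad k=1,\dots,p,\quad i=1,\dots,n, \tag{1}$$
where the trends $\mu_k$ are unknown and the errors are centered. The target is the partition $\mathcal P_0$ in which $k$ and $l$ belong together exactly when $\mu_k-\mu_l$ is constant over the design points.

The contribution has three parts. First, I give a criterion with a finite-sample error bound that allows shrinking separation, singleton groups and unrestricted dependence across series. Second, I prove a matching lower bound for all methods, including the logarithmic factor. It holds already for independent stationary series with a common law. The obstacle is a rare, smooth burst of noise that looks exactly like a change of trend. Third, I show that a new criterion is needed, since the EBIC can fail for every penalty once $p/n\to\infty$.

The Nagaev-type inequalities of Liu, Xiao, and Wu (2013) and Wu and Wu (2016) are the usual tools under functional dependence. They bound deviations of a sample mean by a term of order at least $n^{1-r}$, so a union bound stops at $p=o(n^{r-1})$. For fixed $\delta$, the limit found here exceeds $n^{r-1}$ whenever $\alpha\ge1/2-1/r$. It is reached by discarding a bounded number of short time blocks.

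Section 2 states the main results, Section 3 discusses implementation, and Section 4 treats the EBIC. Section 5 concludes. Proofs are in the Appendix.

## 2. MAIN RESULTS

### 2.1 Model Assumptions

Let $e_{k,i}=G_k(i/n;\dots,\epsilon_{k,i-1},\epsilon_{k,i})$, where for each $k$ the innovations $(\epsilon_{k,i})_{i\in\mathbb Z}$ are iid. Nothing is assumed about their joint law across $k$, and $G_k$ may depend on $n$. Write $\|X\|_r=(E|X|^r)^{1/r}$. Following Wu (2005), let $\theta_{k,j}$ be the supremum over $t$ of the $\mathcal L^r$ distance between $G_k(t;\dots,\epsilon_{k,j})$ and the same variable with $\epsilon_{k,0}$ replaced by an independent copy. Thus $\theta_{k,j}=0$ for $j<0$.

For $u,v\in\mathbb R^n$ put
$$\langle u,v\rangle=n^{-1}\sum_{i=1}^nu_iv_i,\qquad |u|_n=\langle u,u\rangle^{1/2},\qquad d(u,v)=\min_{c\in\mathbb R}|u-v-c\mathbf 1|_n .$$
A function is identified with its values at the points $i/n$. Fix $r>2$, $\alpha\ge0$ and $L,M>0$.

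- **(C1)** $\mu_k\in\mathcal C^2[0,1]$ and $\sup_t|\mu_k''(t)|\le L$ for all $k$.
- **(C2)** $e_{k,i}\in\mathcal L^r$, $Ee_{k,i}=0$, and $\sum_{j\ge s}\theta_{k,j}\le M(s+1)^{-\alpha}$ for all $k$, $i$ and $s\ge0$.
- **(C3)** For all $k,l$, either $d(\mu_k,\mu_l)=0$ or $d(\mu_k,\mu_l)\ge\delta$.

The hypotheses of Theorem 2.2 in Zhang (2013) imply (C1)–(C3) with $r=4$, $\alpha=0$ and a fixed $\delta$. For (C3), remove two nonparallel series $k,l$ from their true groups and let them form a group of their own. The approximation error $\Delta$ in condition (A4) of that article then equals $nd(\mu_k,\mu_l)^2/2$, so (A4) gives $d(\mu_k,\mu_l)^2\ge2\epsilon'$.

Constants $c,C$, with or without subscripts, depend only on $(r,\alpha,L,M)$, and $c,C$ may change between lines. The same dependence applies to the threshold implicit in "for large $n$." Define
$$p_n^*(t)=t^{\,r+2(1+\alpha r)/5}\,(n^{1+2\alpha}\log n)^{r/2}. \tag{2}$$

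### 2.2 Trend Estimation

By (C1), each trend lies in the polyhedron
$$\mathcal K=\{f\in\mathbb R^n:\ |f_{i+1}-2f_i+f_{i-1}|\le L/n^2,\ 1<i<n\}.$$
The *least squares estimate* of $\mu_k$ is the projection of $y_k=(y_{k,i})_{i=1}^n$ onto $\mathcal K$. It suffices when $\alpha=0$.

To benefit from $\alpha>0$, fix an accuracy $t\in(0,1]$ and put $\kappa=\lceil60r(1+\alpha)\rceil$. Let $N$ be the smallest power of two with
$$N\ge16\kappa(2+12L)^2t^{-2/5}.$$
Block $b\in\{1,\dots,N\}$ consists of the times $i$ with $(b-1)/N<i/n\le b/N$. For a set $I$ of blocks, let $\mathcal A(I)$ consist of the vectors $a$ such that $|a|_n\le t$, $a$ vanishes outside $I$, and the second differences of $a$ within each block are at most $2L/n^2$ in absolute value. Put
$$[u]_I=\sup_{a\in\mathcal A(I)}\langle a,u\rangle .$$
This is a seminorm in $u$, and it is increasing and subadditive in $I$.

The *trimmed estimate* of $\mu_k$ is any measurably chosen $f\in\mathcal K$ such that
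$$[y_k-f]_{J^c}\le t^2/8\quad\text{for some set }J\text{ of at most }2\kappa\text{ blocks}. \tag{3}$$
It is set to zero if there is no such $f$. Discarding a few blocks is in the spirit of median-of-means estimation (see Lugosi and Mendelson 2019).

**Theorem 2.1.** *Assume (C1) and (C2). There is $C_1\ge1$ such that, for large $n$, all $k$ and $C_1n^{-2/5}\le t\le1$, the trimmed estimate satisfies*
$$\operatorname{pr}(|\hat\mu_k-\mu_k|_n\ge t)\le C/p_n^*(t).$$
*If $\alpha=0$, the least squares estimate satisfies the same bound.*

### 2.3 High-Dimensional Clustering

Given a penalty $\tau$, compute the trimmed estimates with $t=\tau/2$, or the least squares estimates if $\alpha=0$. Put $\hat d_{kl}=d(\hat\mu_k,\hat\mu_l)$. For a group $\mathcal S$, let $\operatorname{MST}(\mathcal S)$ be the length of a minimum spanning tree of $\mathcal S$ with edge lengths $\hat d_{kl}$. Let $\hat{\mathcal P}$ be any minimizer of
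$$\operatorname{IC}(\mathcal P)=\sum_{\mathcal S\in\mathcal P}\operatorname{MST}(\mathcal S)+\tau|\mathcal P|. \tag{4}$$
Like the EBIC, this balances homogeneity within groups against the number of groups. The difference is that splitting a true group now gains little, however large the group is.

**Theorem 2.2.** *Assume (C1)–(C3). For large $n$, every $p$ and $2C_1n^{-2/5}\le\tau\le\min(1,\delta/2)$,*
$$\operatorname{pr}(\hat{\mathcal P}\ne\mathcal P_0)\le Cp/p_n^*(\tau).$$

Let $R(n,p,\delta)$ be the infimum, over all estimators, of the largest probability of missing $\mathcal P_0$ among models satisfying (C1)–(C3). Define $R^\circ(n,p,\delta)\le R(n,p,\delta)$ in the same way over a subclass. In this subclass the trends are infinitely differentiable, and the error series are independent copies of one stationary process with variance at least $\sigma^2$. Here $\sigma=M/(4\|\xi\|_r)$ with $\xi\sim N(0,1)$. These models satisfy conditions (A1)–(A3) of Zhang (2013).

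**Theorem 2.3.** *There are constants $\delta_0,c_1>0$ such that the following hold for large $n$ and all $p\ge2$.*

*(i) If $4C_1n^{-2/5}\le\delta\le\delta_0$, then*
$$c\min\{1,p/p_n^*(\delta)\}\le R^\circ(n,p,\delta)\le R(n,p,\delta)\le C\min\{1,p/p_n^*(\delta)\}.$$

*(ii) If $\alpha=0$ and $0<\delta\le c_1n^{-2/5}$, then $R^\circ(n,p,\delta)\ge c$.*

**Corollary 2.1.** *Let $p=p_n\ge2$.*

*(i) For fixed $\delta\in(0,\delta_0]$, $R(n,p,\delta)\to0$ if and only if $p=o\{(n^{1+2\alpha}\log n)^{r/2}\}$.*

*(ii) Let $\alpha=0$, $\delta=\delta_n\le\delta_0$ and*
$$\rho_n=n^{-2/5}+\{p\,(n\log n)^{-r/2}\}^{5/(5r+2)}.$$
*Then $R\to0$ if $\delta_n/\rho_n\to\infty$, while $\liminf R^\circ>0$ if $\delta_n\le c\rho_n$.*

*(iii) Assume (A1)–(A4) of Zhang (2013) and summability of the fourth-order dependence measure. Let $L$ be the bound in (A2) and let $p=o\{(n\log n)^2\}$. Then (4) with least squares estimates is consistent whenever $\tau_n\to0$ and*
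$$n^{-2/5}+\{p/(n\log n)^2\}^{5/22}=o(\tau_n).$$

*Remark 2.1.* The least favorable error law in Theorem 2.3 changes with $n$, but a fixed law also suffices. Suppose $\delta\le\delta_0$ is fixed and $p/p_n^*(\delta)\to\infty$. Then there is one stationary error law satisfying (C2) for which no estimator is consistent uniformly over the trends allowed by (C1) and (C3).

## 3. IMPLEMENTATION

### 3.1 Minimizing the Criterion

A spanning forest with edge set $\mathcal E$ has $p-|\mathcal E|$ components. Minimizing (4) is therefore the same as minimizing
$$\tau p+\sum_{\{k,l\}\in\mathcal E}(\hat d_{kl}-\tau) \tag{5}$$
over forests. The greedy algorithm solves this exactly and returns the connected components of the graph $\{\hat d_{kl}<\tau\}$. This is the classical link between spanning trees and single linkage (Gower and Ross 1969). Given the trend estimates, the cost is $O(np^2)$.

### 3.2 Tuning Parameters

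The least squares estimate is one quadratic program per series. It uses $L$, but not $r$, $M$, a bandwidth or a long-run variance. The trimmed estimate also uses $r$, $\alpha$ and $\tau$. It requires at most $(N+1)^{2\kappa}$ convex feasibility problems, where $N=O(n^{4/25})$. This count is polynomial in $n$ but of high degree, so the trimmed estimate is mainly of theoretical interest. The minimax order is attained at $\tau=\delta/2$, and Theorem 2.2 quantifies the cost of a smaller penalty.

## 4. A COMPARISON WITH THE EBIC

Zhang (2013) minimizes
$$\operatorname{EBIC}(\mathcal P)=np\log\{\operatorname{RSS}(\mathcal P)/(np)\}+\tau_n|\mathcal P|,$$
where RSS is the residual sum of squares after fitting a local linear trend to each group and a shift to each series. Take the Epanechnikov kernel and a bandwidth of order $n^{-1/5}$.

**Proposition 4.1.** *Let the errors be iid $N(0,1)$. In model I, all trends are zero. In model II, $\mu_p(t)=t$ and the other trends are zero. If $p/n\to\infty$, then for every deterministic sequence $\tau_n$, the smaller of the two probabilities that $\mathcal P_0$ minimizes the EBIC tends to zero.*

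Corollary 2.1(iii) therefore cannot be obtained by a sharper analysis of the EBIC.

## 5. CONCLUSION

Under (C1)–(C3), the number of series that can be clustered at a separation $\delta\in[4C_1n^{-2/5},\delta_0]$ is of order $p_n^*(\delta)$. For merely summable dependence, smaller multiples of $n^{-2/5}$ make consistent clustering impossible. For $\alpha>0$, separations below $n^{-2/5}$ are not treated here. Sharp constants and data-driven choices of $L$ and $\tau$ also remain open.

## APPENDIX: TECHNICAL PROOFS

Write $\psi(x)=\min\{1,\max(x,0)\}$. For a function $F$ of independent variables, $F^{(j)}$ denotes its value after the $j$th variable is replaced by an independent copy.

The first lemma uses the entropy method in the manner of Boucheron et al. (2005). Its logarithmic gain is analogous to that in the $L^p$ logarithmic Sobolev inequalities of Adams (1979) and Talagrand (1993). Let $\operatorname{Ent}f=Ef\log f-Ef\log Ef$. I use three standard facts (Boucheron, Lugosi, and Massart 2013, chaps. 3 and 4):

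- the Efron–Stein inequality, $\operatorname{var}F\le\sum_jE(F-F^{(j)})_+^2$;
- subadditivity, $\operatorname{Ent}f\le\sum_jE\operatorname{Ent}_jf$, where $\operatorname{Ent}_j$ integrates over the $j$th variable only;
- duality, $\operatorname{Ent}f\ge E(fg)$ whenever $Ee^g\le1$.

The first two extend to countably many variables by conditioning on finitely many and using Jensen's inequality and martingale convergence.

**Lemma A.1.** *Let $F\in\mathcal L^r$ be a function of countably many independent variables. Suppose*
$$\Big\|\sum_j(F-F^{(j)})_+^2\Big\|_{r/2}\le v,\qquad \sum_jE(F-F^{(j)})_+^r\le w .$$
*If $x>0$ and $x^2\ge64v>0$, then*
$$\operatorname{pr}(F-EF\ge x)\le C\Big\{\frac{v}{x^2\log(x^2/v)}\Big\}^{r/2}+\frac{Cw}{x^r}.$$

*Proof.* By scaling, take $x=1$. The event $B=\{F-EF>1/2\}$ has probability at most $4v$, by the Efron–Stein inequality. Put
$$u=v+\psi\{2(F-EF)-1\},\qquad X=Eu^r,\qquad \lambda=\log\{1/(8v)\}.$$
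Then $u=v$ off $B$, $(u-u^{(j)})_+\le2(F-F^{(j)})_+$, and $\operatorname{pr}(F-EF\ge1)\le X$. Also $\lambda\ge\max\{2,\frac12\log(1/v)\}$.

Apply duality with $g=\lambda$ on $B$ and $g=-\log2$ elsewhere. This gives $\operatorname{Ent}(u^r)\ge\lambda(X-2v^r)$.

For $f=u^r$, subadditivity, Jensen's inequality and symmetry give
$$\operatorname{Ent}f\le\sum_jE\{f(\log f-\log f^{(j)})\}=\sum_jE\{(f-f^{(j)})_+(\log f-\log f^{(j)})_+\}.$$
For $v\le s'<s\le1+v$, separating the cases $s'\ge s/2$ and $s'<s/2$ shows that
$$(s^r-s'^r)\,r\log(s/s')\le2r^2s^{r-2}(s-s')^2+2^rr(s-s')^r\log(2/v).$$
Since $\log(2/v)\le3\lambda$, Hölder's inequality gives $\operatorname{Ent}(u^r)\le CvX^{1-2/r}+C\lambda w$. Hence
$$X\le C(v/\lambda)X^{1-2/r}+Cw+2v^r.$$
Young's inequality and $v\lambda\le1$ yield $X\le C(v/\lambda)^{r/2}+Cw$. □

In the next two lemmas, (C2) holds, $C_1n^{-2/5}\le t\le1$, and the index $k$ is dropped. Put $F(I)=[e]_I$, and let $n_I$ be the number of times in the blocks of $I$. Write
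$$m=\lfloor n/N\rfloor\asymp nt^{2/5},\qquad \beta=n^{-r/2}t^{-r-2/5}.$$
Since $t\ge n^{-2/5}$ and $r>2$,
$$m\ge cn^{21/25},\qquad \beta^{2/r}\le n^{-1/25},\qquad 1/p_n^*(t)\asymp\beta m^{-\alpha r}(\log n)^{-r/2}. \tag{6}$$

Suppose $a$ has second differences bounded by $2L/n^2$ on $w$ consecutive times. Summing twice shows that, on those times, $a$ is within $L(w-1)^2/n^2$ of an affine sequence. The largest absolute value of an affine sequence is at most twice its root mean square. Therefore, on those times,
$$|a_i|\le2(n/w)^{1/2}|a|_n+3L(w/n)^2. \tag{7}$$
Applied on each block, (7) gives $\max_i|a_i|\le H:=Ct^{4/5}$ for all $a\in\mathcal A(I)$.

**Lemma A.2.** *(i) $EF(I)\le Cn^{-1/2}t^{3/4}(|I|/N)^{1/2}$.*

*(ii) Let $\mathcal J=\mathbb Z$ and $s=0$, or let $\mathcal J$ consist of times at least $s$ before every time in $I$. Put $\Theta=M(s+1)^{-\alpha}$ and $F=F(I)$. Then*
$$E\Big\{\sum_{j\in\mathcal J}(F-F^{(j)})_+^2\Big\}^{r/2}\le C\frac{n_I}{n}\Theta^rt^{2r}\beta,$$
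$$\sum_{j\in\mathcal J}E(F-F^{(j)})_+^r\le C\frac{n_I}{n}\Theta^rt^{2r}\beta(\log n)^{-r/2}.$$

*Proof.* (i) The Efron–Stein and Cauchy–Schwarz inequalities give
$$\operatorname{var}\Big(\sum_i\phi_ie_i\Big)\le\sum_j\Big(\sum_i|\phi_i|\theta_{i-j}\Big)^2\le M^2\sum_i\phi_i^2 .$$
For $2^l\ge N$, let $\Pi_l$ be the orthogonal projection onto the vectors that vanish outside $I$ and are affine on each cell $\{i:(u-1)2^{-l}<i/n\le u2^{-l}\}$. These spaces are nested, and $\Pi_l$ has rank at most $2^{l+1}|I|/N$. Hence $E|\Pi_le|_n^2\le2^{l+1}M^2|I|/(nN)$.

For $a\in\mathcal A(I)$ we have $|a-\Pi_la|_n\le L4^{-l}$. Let $l_0$ be the smallest integer with $2^{l_0}\ge\max(N,t^{-1/2})$, so that $2^{l_0}\asymp t^{-1/2}$. Telescoping gives
$$F(I)\le t|\Pi_{l_0}e|_n+\sum_{l\ge l_0}L4^{-l}|\Pi_{l+1}e|_n .$$
Taking expectations proves (i).

(ii) Let $a$ attain $F$, and put $D_{ij}=|e_i-e_i^{(j)}|$. Then $\|D_{ij}\|_r\le\theta_{i-j}$ and
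$$(F-F^{(j)})_+\le n^{-1}\sum_i|a_i|D_{ij}.$$
Here and below, $i$ ranges over the times in $I$. Put $Y_i=\sum_{j\in\mathcal J}D_{ij}^2/\theta_{i-j}$, with $0/0=0$. Minkowski's inequality gives $\|Y_i\|_{r/2}\le\Theta$. By the Cauchy–Schwarz and Hölder inequalities,
$$\sum_{j\in\mathcal J}(F-F^{(j)})_+^2\le\frac{\Theta}{n^2}\sum_ia_i^2Y_i\le\frac\Theta nH^{4/r}t^{2-4/r}\Big(\frac1n\sum_iY_i^{r/2}\Big)^{2/r}.$$
The $(r/2)$th moment is thus at most $(n_I/n)\Theta^rn^{-r/2}H^2t^{r-2}$, which is the first bound.

Next, $\|(F-F^{(j)})_+\|_r\le Hs_j/n$ with $s_j=\sum_i\theta_{i-j}$. We have $s_j\le\Theta$ and $\sum_{j\in\mathcal J}s_j\le n_I\Theta$. The second sum in the statement is therefore at most
$$n_I(H\Theta/n)^r\le C(n_I/n)\Theta^rt^{2r}\beta\,(nt^{2/5})^{1-r/2}.$$
By (6), the last factor is $O\{(\log n)^{-r/2}\}$. □

The next lemma adapts the stopping-time argument of Hoffmann-Jørgensen (1974) to dependent errors.

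**Lemma A.3.** *Let $C_1$ and $n$ be large. With probability at least $1-C/p_n^*(t)$, there is a set $J$ of at most $2\kappa$ blocks with $F(J^c)\le t^2/8$. If $\alpha=0$, one can take $J=\emptyset$.*

*Proof.* Suppose first that $\alpha=0$, and let $I$ contain all blocks. Lemma A.2(i) gives $EF(I)\le t^2/16$ for large $C_1$. Apply Lemma A.1 with $x=t^2/16$ and the bounds of Lemma A.2(ii). By (6), $\log(x^2/v)\ge c\log n$, and the claim follows.

Now let $\alpha>0$. Put $x=t^2/(8\kappa)$ and $x_\ell=c_\alpha x2^{-\ell\alpha/2}$, where $c_\alpha$ is chosen so that $2\sum_{\ell\ge0}x_\ell=x/3$.

*Step 1: the remote past.* Consider the dyadic sets of blocks
$$D=(u2^\ell,(u+1)2^\ell]\subset\{1,\dots,N\},\qquad u\ge1,\ \ell\ge0 .$$
Let $\mathcal R_D$ be generated by the innovations from the start of block $(u-1)2^\ell+1$ onward. Call the earlier innovations *remote*. They precede $D$ by at least $2^\ell m$ time points. With sums over remote $j$, define
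$$V_D^{r/2}=E\Big[\Big\{\sum_j(F(D)-F(D)^{(j)})_+^2\Big\}^{r/2}\,\Big|\,\mathcal R_D\Big],$$
$$W_D=\sum_jE\big[(F(D)-F(D)^{(j)})_+^r\,\big|\,\mathcal R_D\big].$$
Call $D$ *regular* if
$$E\{F(D)\mid\mathcal R_D\}\le EF(D)+t^2n^{-1/100}\quad\text{and}\quad V_D\le x_\ell^2n^{-1/50}.$$
This event belongs to $\mathcal R_D$. Lemma A.2(ii), the Efron–Stein inequality and (6) give
$$\operatorname{var}F(D)\le Ct^4n^{-1/25},\qquad EV_D\le Ct^4n^{-1/25}2^{-2\ell\alpha}.$$
By the Chebyshev and Markov inequalities, $D$ is irregular with probability at most $Cn^{-1/50}$.

Let $S$ be the event that some regular $D$ satisfies $F(D)-E\{F(D)\mid\mathcal R_D\}\ge x_\ell$. On the event that $D$ is regular, apply Lemma A.1 conditionally on $\mathcal R_D$, with $v=V_D$ and $w=W_D$. If $V_D=0$, the deviation vanishes. Otherwise $\log(x_\ell^2/V_D)\ge(\log n)/50$. Take expectations and use Lemma A.2(ii) with $s=2^\ell m$. Since the sets $D$ of one level are disjoint,
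$$\operatorname{pr}(S)\le C\sum_{\ell\ge0}(2^\ell m)^{-\alpha r}\,\frac{t^{2r}\beta}{x_\ell^r(\log n)^{r/2}}\le\frac{C}{p_n^*(t)}. \tag{8}$$

*Step 2: covering the future.* For $0\le b\le N$, let $\mathcal W(b)$ consist of the sets $D$ above with $u-\lceil b/2^\ell\rceil\in\{1,2\}$. At level $\ell$, the two candidate intervals cover $(z_\ell,z_\ell+2^{\ell+1}]$, where $z_\ell=(\lceil b/2^\ell\rceil+1)2^\ell$. We have $z_0=b+1$ and $z_{\ell+1}\le z_\ell+2^{\ell+1}$. Since $N$ is a power of two, each candidate lies either inside or outside $\{1,\dots,N\}$. Hence $\mathcal W(b)$ covers $\{b+2,\dots,N\}$.

Let $E_b$ be the event that some $D\in\mathcal W(b)$ is irregular. It depends only on innovations after block $b$, and for large $n$,
$$\operatorname{pr}(E_b)\le Cn^{-1/50}\log n\le n^{-1/60}.$$
Outside $S\cup E_b$, subadditivity and Lemma A.2(i) give, for large $C_1$ and $n$,
$$F(\{b+2,\dots,N\})\le Cn^{-1/2}t^{3/4}+Ct^2n^{-1/100}\log n+x/3\le x. \tag{9}$$

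*Step 3: stopping.* Put $T_0=0$. Let $T_{\nu+1}$ be the first $b\in\{T_\nu+2,\dots,N\}$ with $F(\{T_\nu+2,\dots,b\})>x$, or $\infty$ if there is none. The event $\{T_\nu=b\}$ is determined by the innovations up to the end of block $b$, so it is independent of $E_b$. By (9),
$$\operatorname{pr}(T_{\nu+1}<\infty)\le\operatorname{pr}(S)+n^{-1/60}\operatorname{pr}(T_\nu<\infty).$$
Iterating, and using (8) and $p_n^*(t)\le n^{r(1+\alpha)}$,
$$\operatorname{pr}(T_\kappa<\infty)\le2\operatorname{pr}(S)+n^{-\kappa/60}\le C/p_n^*(t).$$
If $T_\kappa=\infty$, let $J$ consist of the existing blocks $T_\nu$ and $T_\nu+1$ for the finite $T_\nu$. Then $|J|\le2\kappa$, and $J^c$ is a union of at most $\kappa$ runs, each with $F\le x$. Thus $F(J^c)\le t^2/8$. □

*Proof of Theorem 2.1.* Work on the event of Lemma A.3. Put $g=\hat\mu-\mu$, and suppose $|g|_n\ge t$. Both $\hat\mu$ and $\mu$ lie in $\mathcal K$, so $a=tg/|g|_n$ has all second differences bounded by $2L/n^2$.

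For least squares, use the usual projection argument (e.g., Chatterjee 2014). It gives $|g|_n^2\le\langle g,e\rangle$, so $\langle a,e\rangle\ge t^2$. This contradicts Lemma A.3 with $J=\emptyset$.

For the trimmed estimate, $\mu$ satisfies (3) with some set $J$. Hence $\hat\mu$ satisfies it with some $J'$. For $I=(J\cup J')^c$ we obtain $[g]_I\le t^2/4$.

On the other hand, (7) with $w=\lceil nt^{2/5}\rceil$ gives $\max_i|a_i|\le(2+12L)t^{4/5}$. The set $J\cup J'$ contains at most $8\kappa n/N$ times. By the choice of $N$, the restriction $a_I$ of $a$ to $I$ satisfies $|a_I|_n^2\ge t^2/2$. Since $a_I\in\mathcal A(I)$,
$$[g]_I\ge\langle a_I,g\rangle=(|g|_n/t)\,|a_I|_n^2\ge t^2/2,$$
which is a contradiction. □

*Proof of Theorem 2.2.* By Theorem 2.1 and a union bound, $\max_k|\hat\mu_k-\mu_k|_n<\tau/2$ outside an event of probability $Cp/p_n^*(\tau)$. Then $\hat d_{kl}<\tau$ within true groups, and $\hat d_{kl}>\delta-\tau\ge\tau$ between them.

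A forest minimizing (5) has no edge between true groups, because deleting that edge would lower (5). It connects each true group, because otherwise an edge with $\hat d_{kl}<\tau$ could be added. Hence $\hat{\mathcal P}=\mathcal P_0$. □

The lower bounds use a process that is usually zero but occasionally rises smoothly.

**Lemma A.4.** *Fix $B\ge1$. Let $m$ be large and $m^{-B}\le q\le1/10$. There is a random nonnegative $\mathcal C^\infty$ function $Z$ with the following properties, where constants may also depend on $B$.*

*(i) $\sup_t|Z''(t)|\le C(n/m)^2$.*

*(ii) $Z_i=Z(i/n)$ is a fixed bounded function of $(\eta_{i-j})_{0\le j<5m}$, where the $\eta_i$ are iid $N(0,1)$. Its dependence measures of order $r$ sum to at most $C\{m\log(1/q)\}^{1/2}q^{1/r}$.*

*(iii) On any $m$ consecutive times, $Z_i\ge1/2$ throughout with probability at least $cq$, and $Z_i=0$ throughout with probability at least $1-5q$.*

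*Proof.* Put
$$W_i=m^{-1/2}\sum_{j=0}^{m-1}\eta_{i-j},\qquad X_i=\max_{0\le j<m}W_{i-j},\qquad \bar X_i=\max_{0\le j<3m}W_{i-j}.$$
Let $\bar\Phi$ be the standard normal tail function. Define $a$ and $z$ by $\operatorname{pr}(X_0>a)=q=\bar\Phi(z)$. Then $1\le z\le\{2\log(1/q)\}^{1/2}$. For a $\mathcal C^\infty$ probability density $\varphi$ supported in $[0,1]$, set
$$U_i=\psi\{z(\bar X_i-a)\},\qquad Z(t)=m^{-1}\sum_lU_l\,\varphi\{(nt-l)/m\}.$$
Part (i) follows by differentiation. For large $m$, the weights $m^{-1}\varphi(j/m)$, $0\le j<m$, have a sum in $[1/2,2]$.

For (iii), $Z$ vanishes on the given times if $W\le a$ on a suitable run of $5m$ times. This has probability at least $1-5q$.

If $X_i>a+1/z$, then $U_l=1$ for $i\le l\le i+2m$. Hence $Z_l\ge1/2$ for $i+m\le l\le i+2m$. Adding $1/(zm^{1/2})$ to each of the $2m-1$ arguments of $X_0$ raises it by $1/z$. This shift has Euclidean norm at most $2^{1/2}/z$. The Neyman–Pearson lemma for a Gaussian shift gives
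$$\operatorname{pr}(X_0>a+1/z)\ge\bar\Phi(z+2^{1/2}/z)\ge cq .$$

For (ii), let $\Delta_j$ be the absolute change in $\eta_{-j}$ when it is resampled, and let $U_0^{(j)}$ be the resulting value of $U_0$. Put $\mathcal B=\{\bar X_0>a\}$, so that $\operatorname{pr}(\mathcal B)\le3q$. The change in $U_0$ is at most $zm^{-1/2}\Delta_j$, and it vanishes unless $\mathcal B$ holds before or after resampling. By symmetry,
$$E|U_0-U_0^{(j)}|^r\le2z^rm^{-r/2}E(\Delta_j^r1_{\mathcal B}).$$
Let $\Gamma=(4m)^{-1}\sum_{0\le j<4m}\Delta_j^r$. The Marcinkiewicz–Zygmund inequality gives
$$E(\Gamma1_{\mathcal B})\le3q(E\Gamma+1)+E|\Gamma-E\Gamma|^{2B}\le Cq+Cm^{-B}\le Cq .$$
Hölder's inequality over $j$ now gives $\sum_j\|U_0-U_0^{(j)}\|_r\le Czm^{1/2}q^{1/r}$. Passing from $U$ to $Z$ at most doubles this bound. □

*Proof of Theorem 2.3.* The upper bound is Theorem 2.2 with $\tau=\delta/2$.

For the lower bounds, put $h=m/n$ and $A=c_2h^2$, with $c_2$ so small that $|AZ''|\le L$. Take independent copies $Z_k$ of $Z$ and independent standard normal variables $\xi_{k,i}$. Consider the errors
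$$e_{k,i}=\sigma\xi_{k,i}+A(Z_{k,i}-EZ_{k,i}). \tag{10}$$
The pair of innovations can be coded as one real variable without changing the dependence measure. The first term contributes at most $M/2$, at lag zero. So (C2) holds provided
$$CA\{m\log(1/q)\}^{1/2}q^{1/r}\le(M/2)(5m)^{-\alpha}. \tag{11}$$

*Part (i).* Take $m=\lceil C_3n\delta^{2/5}\rceil$ with $c_2^2C_3^5\ge16$, and choose $\delta_0\le1$ so small that $h\le1/50$. Put
$$q=c_3(A^2m^{1+2\alpha}\log n)^{-r/2}.$$
Then $q\ge m^{-B}$ for some $B=B(r,\alpha)$, and $\log(1/q)\le C\log n$. Thus (11) holds for small $c_3$. Since $A^2m\asymp n\delta^2$, we have $q/h\asymp1/p_n^*(\delta)$, which tends to zero uniformly.

In $\{1,\dots,\lfloor n/4\rfloor\}$, choose at least $c/h$ runs of $m$ times, separated by gaps of $5m$. Let $\mathcal D$ be the event that $Z_i\ge1/2$ throughout one of these runs and $Z_i=0$ for all $n/2<i\le n$. The runs and the second half of the sample depend on disjoint innovations. Moreover,
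$$\operatorname{pr}(Z_i\ne0\text{ for some }1\le i\le n)\le10q/h\le1/2. \tag{12}$$
Lemma A.4(iii) therefore gives $\pi:=\operatorname{pr}(\mathcal D)\asymp1/p_n^*(\delta)$.

On $\mathcal D$, every constant is at distance at least $A/4$ from $AZ$ either throughout that run or throughout the second half. Hence $d(AZ,0)^2\ge hA^2/16\ge\delta^2$.

Let $p'=\min(p,\lfloor1/\pi\rfloor)$. Both of the following hypotheses use the errors (10).

- Under $H_0$, all trends equal the constant $AE Z_{1,1}$.
- Under $H_1$, an index $K$ is drawn uniformly from $\{1,\dots,p'\}$, and $AZ'$ is added to its trend. Here $Z'$ is drawn independently from the law of $Z$ given $\mathcal D$.

Every realized model belongs to the subclass defining $R^\circ$. There is one group under $H_0$, and there are two under $H_1$.

Under $H_0$, each series has law $P=\pi Q+(1-\pi)Q'$, where $Q$ and $Q'$ are the laws of $\sigma\xi+AZ$ given $\mathcal D$ and its complement. Under $H_1$, by (12), the law of series $K$ dominates $Q/2$. Let $\Lambda$ be the average over $K$ of the product law with $Q$ at position $K$, $Q'$ at the other positions up to $p'$, and $P$ elsewhere. As measures,
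$$\operatorname{pr}_{H_0}\ge p'\pi(1-\pi)^{p'-1}\Lambda,\qquad \operatorname{pr}_{H_1}\ge\tfrac12(1-\pi)^{p'-1}\Lambda .$$
Since $(1-\pi)^{p'-1}\ge e^{-1}$, the two error probabilities of any estimator sum to at least
$$e^{-1}\min(p'\pi,1/2)\ge c\min\{1,p/p_n^*(\delta)\}.$$

*Part (ii).* The risk $R^\circ$ is nonincreasing in $\delta$. If $p>n^r$, the claim thus follows from part (i) at $\delta=4C_1n^{-2/5}$.

Let $p\le n^r$. Take $q=1/10$ and $m=\lceil c_4n^{4/5}\rceil$. Then (11) holds for small $c_4$, and $A\asymp n^{-2/5}$. Choose at least $cn^{1/5}$ runs of $m$ times, separated by gaps of $5m$. Fix $k\ne l$. On each run, the events $\{Z_k\ge1/2,\ Z_l=0\}$ and $\{Z_k=Z_l=0\}$ each have probability at least $c$, and different runs are independent.

By Hoeffding's inequality, outside an event of probability $2p^2\exp(-cn^{1/5})=o(1)$, both patterns occupy a fixed positive fraction of the sample for every pair. Then $d(AZ_k,AZ_l)\ge cA\ge c_1n^{-2/5}$ for all $k\ne l$.

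The data $y_{k,i}=\sigma\xi_{k,i}+AZ_{k,i}$ now have two descriptions. They come from one group with errors (10). With probability $1-o(1)$, they also come from $p$ separated singleton groups with trends $AZ_k$ and errors $\sigma\xi_{k,i}$. No estimate is correct for both, so $2R^\circ\ge1-o(1)$. □

*Proof of Corollary 2.1.* Part (i) is Theorem 2.3(i). Part (iii) and the first claim of part (ii) follow from Theorem 2.2.

For the remaining claim, let $\rho'$ be the second summand of $\rho_n$, so that $p_n^*(\rho')=p$. If $\rho'\le4C_1n^{-2/5}$, use Theorem 2.3(ii). Otherwise use Theorem 2.3(i) at $\min(\rho',\delta_0)$ and monotonicity in $\delta$. □

*Proof of Remark 2.1.* Choose large $n_1<n_2<\cdots$ with $2^{\nu r}\le\min\{n_\nu,p_{n_\nu}/p^*_{n_\nu}(\delta)\}$. For each $\nu$, construct $A_\nu Z^{[\nu]}$ as in the proof of Theorem 2.3(i) at $n=n_\nu$, with $q$ multiplied by $2^{-\nu r}$. Use independent innovations for different $\nu$. We still have $\log(1/q)\le C\log n$, so (11) holds with an extra factor $2^{-\nu}$ on the right.

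The $\mathcal L^r$ norm of a centered component is at most the sum of its dependence measures. Hence $\sigma\xi+\sum_\nu A_\nu(Z^{[\nu]}-EZ^{[\nu]})$ converges in $\mathcal L^r$ and satisfies (C2). At $n=n_\nu$, absorb the other components into $\sigma\xi$ and repeat that proof. Now $p\pi\ge c$, so the error stays bounded away from zero along $n_\nu$. □

*Proof of Proposition 4.1.* Let $\|\cdot\|_E$ be the Euclidean or Frobenius norm, and let $\mathbf H$ be the local linear hat matrix. It reproduces affine vectors, and $\|\mathbf H\|_E^2=O(n^{1/5})$. Put $\mathbf T=\mathbf I-n^{-1}\mathbf 1\mathbf 1^\top\mathbf H$. For a group $\mathcal S$ with average series $\bar y$, the definition of RSS gives
$$\operatorname{RSS}(\mathcal S)=\sum_{k\in\mathcal S}\|\mathbf T(y_k-\bar y)\|_E^2+|\mathcal S|\,\|(\mathbf I-\mathbf H)\bar y\|_E^2 .$$
Since $\|\mathbf T\|_E^2=n+o(n)$, Chebyshev's inequality shows that the one-group RSS is $np\{1+o_p(1)\}$ in both models. Splitting it into groups of sizes $p_1,p_2$, whose average series differ by $u$, lowers the RSS by
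$$\gamma=(p_1p_2/p)\{\|\mathbf Tu\|_E^2-\|(\mathbf I-\mathbf H)u\|_E^2\}.$$

In model I, split by the sign of $\phi^\top y_k$, where $\phi$ is the centered linear vector of unit Euclidean length. Then $p_1/p\to1/2$ in probability, and $u=\omega\phi+\zeta$ with $\omega^2\to8/\pi$ in probability; here $\pi=3.14\ldots$. Given the split, $\zeta$ is centered Gaussian with covariance $(p_1^{-1}+p_2^{-1})(\mathbf I-\phi\phi^\top)$. Its images under $\mathbf T$ and $\mathbf I-\mathbf H$ have squared norms $O_p(n/p)=o_p(1)$. Since $\mathbf T\phi=\mathbf H\phi=\phi$, we get $\gamma=\{2/\pi+o_p(1)\}p$. With probability tending to one, the split therefore beats the true partition whenever $\tau_n\le p/2$.

In model II, the true split has $\gamma=O_p(n)=o_p(p)$. With probability tending to one, a single group therefore beats the true partition whenever $\tau_n>p/2$. □
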